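# On the Cost of Symmetry in Maximally Sparse Beamforming Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse arrays are often designed with symmetric positions and conjugate symmetric weights, so that the response is real. We determine how many elements this restriction can cost when only the magnitude of the response is specified. Fix a monotone tolerance scheme, and let $r$, assumed finite and nonzero, be the least degree of a polynomial in the power pattern that meets it. For linear arrays, and likewise for planar arrays, the sparsest symmetric substitute for a $K$ element array has $\Theta(K^{2r})$ elements in the worst case. The lower bound allows the substitute arbitrary positions and weights. For passband–stopband masks with ripple and sidelobe level at most $1/4$, the exponent is exactly 4. For a uniform tolerance $\epsilon$, it is asymptotic to $\beta/\epsilon$ as $\epsilon\to0$, where $\beta=0.2801\ldots$ is Bernstein's constant. The worst-case masks have many lobes. The general linear examples have exponentially large aperture, while the planar examples, and linear examples for null-free patterns, have polynomial aperture.

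## I. INTRODUCTION

Symmetry is a long-standing assumption in the synthesis of unequally spaced arrays, because it turns bounds on the response into linear constraints. Leahy and Jeffs [1] impose it in their search for the array with the fewest elements. They list it among the limitations of their method, but do not estimate how many elements it wastes. This paper finds that number, in the worst case, to within a constant factor.

A linear array with positions $z_l$, measured in wavelengths, and complex weights $A_l$ has the response

$$F(u)=\sum_{l=1}^{K}A_l\exp(2\pi jz_lu),\qquad -1\le u\le1, \tag{1}$$

where $u$ is the direction cosine. The array is *symmetric* if each element $(z,A)$ is accompanied by $(-z,A^*)$. This is constraint (3) of [1], and it holds exactly when $F$ is real. The problem is to replace an arbitrary array by the smallest symmetric array with nearly the same magnitude pattern.

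In three familiar situations the replacement is cheap.

1) If the specification is $|F-F_D|\le\epsilon$ with $F_D$ real, as in [1], then $\operatorname{Re}F$ meets it with at most $2K$ elements.

2) If $|F|$ is bounded below in only one direction, as for a pencil beam, the same device works after a constant phase rotation.

3) If the array is equispaced, a polynomial of degree $r$ in $|F|^2$ is a symmetric equispaced array with at most $2r(K-1)+1$ elements.

It will be shown that no such constant factor exists for sparse arrays and general magnitude masks.

The earlier comparisons known to us concern constant factors. Minimum phase filters have long been used to save taps over linear phase filters [2]. The same idea applies to equispaced arrays, where an example in [3] needs 14 elements instead of 21. Symmetric sparse arrays have also been compared with unrestricted ones under co-array criteria [4]. None of this work bounds from below the size of an arbitrarily placed symmetric array under a magnitude mask.

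The closest mathematical work is in complexity theory. Krause and Pudlák [5] converted lower bounds on polynomial degree into lower bounds on the number of Fourier terms. Sherstov [6] and Shi and Zhu [7] converted them into bounds on approximate matrix rank. Lemma 1 below adapts their method, together with the symmetrization of Minsky and Papert [8]. Real and complex matrices of least rank with exactly prescribed magnitudes are compared in [9]. Our subarrays have coprime spacings, as in [10].

Two further steps are needed here. The construction must be carried out with exponential sums on a line, if possible within an aperture no larger than the bound itself. Also, a magnitude mask leaves the sign of a real response free between nulls, and the degree method says nothing until that sign is known. We determine it by an almost periodicity argument.

In summary, we have found no earlier determination of how the cost of symmetry grows with $K$. Section II states the problem, Sections III and IV give matching bounds, and Section V evaluates the exponent for three common specifications. Proofs are collected in the Appendix.

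## II. PROBLEM FORMULATION

We adopt the following conventions.

1) Arrays are linear, as in (1), or planar. A planar array has response $F(u,v)=\sum_l A_l\exp(2\pi j(z_lu+z_l'v))$ on the visible region $u^2+v^2\le1$. Positions and weights are unrestricted, so superdirective designs are allowed.

2) The given array is normalized so that $|F|\le1$ on the visible region.

3) A *tolerance scheme* is a pair of nondecreasing functions $L,U:[0,1]\to[0,\infty)$ with $L(1)>0$. Each is continuous at 0 and 1, and is continuous from at least one side at every other point. We put $U(w)=U(1)$ for $w>1$.

4) An array $G$ *matches* $F$ if, throughout the visible region,

$$L(|F|)\le|G|\le U(|F|). \tag{2}$$

For each $F$, take the least number of elements in a symmetric array of the same type, linear or planar, that matches it. Let $\sigma(K)$ be the supremum of this number over all $F$ with at most $K$ elements. The scheme is fixed as $K$ grows, and constants may depend on it.

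## III. SYMMETRIC ARRAYS FROM THE POWER PATTERN

The power pattern $|F|^2$ is the response of a symmetric array located on the difference co-array. Any real polynomial in $|F|^2$ is therefore also the response of a symmetric array.

*Definition:* The *degree* $r$ of a scheme is the least degree of a real polynomial $P$ such that

$$L(w)\le|P(w^2)|\le U(w),\qquad 0\le w\le1. \tag{3}$$

*Theorem 1:* If $r$ is finite, then for linear and for planar arrays

$$\sigma(K)\le\binom{K+r-1}{r}^2 .$$

This bound is elementary. It might appear wasteful, since it uses only positions from the iterated co-array and makes no attempt at thinning. The next section shows that its order cannot be improved.

## IV. WORST-CASE ARRAYS

### A. Theorems

*Theorem 2:* Let $1\le r<\infty$. There is $c>0$ such that, for every sufficiently large $K$, some linear array $F$ with at most $K$ elements is matched by no symmetric linear array with fewer than $cK^{2r}$ elements. Hence $\sigma(K)=\Theta(K^{2r})$. The array $F$ may be taken with real weights, on the half-wavelength grid, and symmetric except for the weights of its two central elements.

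Putting $\omega=\pi u$, Theorems 1 and 2 give the same law for real FIR filters with $K$ nonzero taps and their linear phase substitutes. Indeed, a linear phase filter has the magnitude of a real exponential sum with one term for each nonzero tap.

The array in Theorem 2 has aperture $\exp(O(K^{2r}))$. In the next two results the aperture is of the same order as the lower bound.

*Theorem 3:* Let $1\le r<\infty$. For planar arrays, $\sigma(K)=\Theta(K^{2r})$. For large $K$, the lower bound is attained by an array consisting of two rows, one wavelength apart and of length $O(K^{2r})$.

*Theorem 4:* Let $0<\eta<1$. Suppose that $L$ and $U$ are continuous on $[\eta,1]$ and that $L(\eta)>0$. Let $r_\eta$ be the least degree for which (3) holds on $[\eta,1]$, and assume $1\le r_\eta<\infty$. Among linear arrays with at most $K$ elements and $\eta\le|F|\le1$, the worst-case size of the sparsest matching symmetric linear array is $\Theta(K^{2r_\eta})$. For large $K$, the lower bound is attained with aperture $O(K^{2r_\eta})$.

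For the arrays of Theorems 3 and 4, a symmetric design thus needs a fixed fraction of the number of elements in the *filled* half-wavelength array on the same aperture. Without symmetry, a fractional power of that number suffices.

### B. The Construction

All three examples are built from one real exponential sum $x(t)$ with $|x|\le1$. It is the average of $m$ subarrays with distinct prime periods, each interpolating a sequence of signs. The number $m$ depends only on the scheme. The examples are, respectively,

$$F(u)=x(Tu)\cos\pi u+j\sin\pi u, \tag{4}$$

$$F(u,v)=x(2Nu)\cos\pi v+j\sin\pi v, \tag{5}$$

$$F(u)=\sqrt{1-\eta^2}\,x(Nu)+j\eta, \tag{6}$$

with $N$ and $T$ specified in the Appendix.

The sum $x$ is chosen so that any real sum with few terms behaves, on average over the level sets of $x$, like a polynomial in $x$ of low degree. This alone gives no lower bound, since $x$ itself has magnitude $|x|$. The imaginary terms in (4)–(6) supply the missing constraint. They force a matching real response to have the same sign where $x$ is near $1$ as where $x$ is near $-1$.

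## V. EXAMPLES

### A. Passband–Stopband Masks

A *two-level mask* requires $|G|\le1$ everywhere, $|G|\ge1-\alpha$ on a set of beam directions, and $|G|\le\gamma$ on a set of sidelobe directions. The two sets are arbitrary.

*Corollary 1:* Fix $0<\alpha,\gamma\le1/4$. Over all two-level masks that can be met with $K$ elements, the worst-case number of elements needed by a symmetric array is $\Theta(K^4)$, in both the linear and the planar case. If the symmetric array need only reach $(1-\alpha)^2$ in the beam directions, the number is $\Theta(K^2)$.

The exponent is therefore the same for every ripple up to about 2.5 dB and every sidelobe level below about $-12$ dB.

### B. Uniform Tolerance

Let $E_{2r}$ be the error of best uniform approximation to $|w|$ on $[-1,1]$ by polynomials of degree at most $2r$. Bernstein [11] proved that $2rE_{2r}$ converges to a positive limit $\beta$. Varga and Carpenter [12] computed $\beta=0.280169\ldots$.

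*Corollary 2:* Let $0<\epsilon<1/2$, and require $\big||G|-|F|\big|\le\epsilon$. For linear and for planar arrays,

$$\sigma(K)=\Theta(K^{2r})\quad\text{when}\quad E_{2r}\le\epsilon<E_{2r-2}.$$

In particular, the exponent is asymptotic to $\beta/\epsilon$ as $\epsilon\to0$.

The first steps, with rounded thresholds, are as follows.

| Tolerance | Worst-case symmetric size |
|---|---|
| $0.125\le\epsilon<0.5$ | $\Theta(K^2)$ |
| $0.0676\le\epsilon<0.125$ | $\Theta(K^4)$ |
| $0.0459\le\epsilon<0.0676$ | $\Theta(K^6)$ |

### C. Tolerance in Decibels

Consider a null-filled pattern with $\eta\le|F|\le1$, to be reproduced within a factor $\lambda>1$. Theorem 4 applies with $L(w)=w/\lambda$ and $U(w)=\lambda w$, provided $\lambda^2<1/\eta$. Otherwise one element suffices.

*Corollary 3:* For this scheme, $r_\eta\le1$ if and only if $\lambda^2\ge(1+\eta)/(2\sqrt\eta)$. For fixed $\lambda$, $r_\eta=\Theta(1/\eta)$ as $\eta\to0$.

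For example, with a dynamic range of 20 dB, any tolerance tighter than $\pm2.4$ dB makes the exponent at least 4.

## VI. CONCLUSION

Under a magnitude specification, the worst-case cost of symmetry is a power of the number of elements. The exponent is twice the degree of a one-variable approximation problem. Up to a constant factor, no choice of positions and weights improves on a polynomial in the power pattern.

The results have several limitations. They are asymptotic in $K$, and the constants in the lower bounds are very small. The worst-case masks have a number of lobes that grows with $K$, so nothing is claimed about a single flat-top beam. We have not shown that polynomial aperture suffices in Theorem 2. Finally, the lower bounds do not cover three-dimensional substitutes, whose response is not an exponential sum in one direction cosine.

## APPENDIX

*Proof of Theorem 1:* Let $P$ satisfy (3). Then $G=P(|F|^2)$ is real and matches $F$. Every position in $G$ is a difference of two sums of $r$ positions of $F$, with repetition allowed. There are at most $\binom{K+r-1}{r}$ such sums. $\square$

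The lower bounds use three lemmas. Write $X_m=\{-1,-1+2/m,\dots,1\}$.

*Lemma 1:* Fix integers $m\ge d\ge2$ and numbers $B,\delta>0$. There is $c_1>0$ such that the following holds for all large integers $n$. Put

$$N=(2^mn)^d,\qquad \Lambda=\{a+\tfrac14:\ a\in\mathbb Z,\ |a|<N\}.$$

There are distinct primes $q_1,\dots,q_m$ and a real even exponential sum $x(t)$ with these properties.

(a) The frequencies of $x$ lie among the fewer than $2^{m+3}n$ numbers $k/q_i$ with $|k|<2q_i$, and $|x|\le1$ on $\mathbb R$.

(b) $x(\Lambda)=X_m$.

(c) Let $g$ be a real exponential sum with at most $c_1n^d$ terms and $|g|\le B$ on $\Lambda$. Then there is a real polynomial $p$ of degree less than $d$ such that, for every $\xi\in X_m$, the value $p(\xi)$ lies within $\delta$ of the convex hull of $\{g(t):t\in\Lambda,\ x(t)=\xi\}$.

*Proof of Lemma 1:* By Bertrand's postulate, choose odd primes $q_i\in(2^{i-1}n,2^in]$. Let $b_i:\mathbb Z\to\{\pm1\}$ have period $q_i$, with all values within the periods chosen independently and uniformly. For nonempty $S\subseteq\{1,\dots,m\}$, put

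$$Q_S=\prod_{i\in S}q_i,\qquad \chi_S=\prod_{i\in S}b_i,\qquad M_S=[\chi_S(a-a')]_{a,a'=1}^N .$$

Empty products equal 1. Let $\|\cdot\|_k$ denote the Schatten norm, that is, the $l_k$ norm of the singular values. Then

$$\|M_S\|_4^4=\sum_{a_1,a_2,a_3,a_4}\chi_S(a_1-a_2)\chi_S(a_3-a_2)\chi_S(a_3-a_4)\chi_S(a_1-a_4).$$

A term has expectation 1 if its four arguments are congruent in pairs modulo every $q_i$ with $i\in S$, and expectation 0 otherwise. Since $q_i$ is odd, each of the three possible pairings forces $q_i\mid a_1-a_3$ or $q_i\mid a_2-a_4$. Counting according to the primes that divide $a_1-a_3$ gives

$$\mathbb E\|M_S\|_4^4\le N^2\sum_{A\subseteq S}\Big(\frac N{Q_A}+1\Big)\Big(\frac N{Q_{S\setminus A}}+1\Big)\le2^mN^4\Big(\frac1{Q_S}+\frac3N\Big).$$

There are fewer than $2^m$ sets $S$. By Markov's inequality we may fix the signs so that, for all of them,

$$\|M_S\|_4^4\le4^mN^4\Big(\frac1{Q_S}+\frac3N\Big). \tag{7}$$

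Next, consider the Fejér kernel

$$\Phi_q(t)=\Big(\frac{\sin2\pi t}{2q\sin(\pi t/q)}\Big)^2=\frac1{2q}\sum_{|k|<2q}\Big(1-\frac{|k|}{2q}\Big)e^{2\pi jkt/q}.$$

It is nonnegative, equals 1 on $q\mathbb Z$, and vanishes on the rest of $\frac12\mathbb Z$. Its translates by the $2q$ points of $\frac14+\frac12\mathbb Z$ modulo $q$ sum to 1. Define

$$x(t)=\frac1m\sum_{i=1}^m\sum_{a=0}^{q_i-1}b_i(a)\Big[\Phi_{q_i}\big(t-a-\tfrac14\big)+\Phi_{q_i}\big(t+a+\tfrac14\big)\Big].$$

This function is real and even, satisfies (a), and has $x(a+\frac14)=m^{-1}\sum_ib_i(a)$ for integers $a$.

Let $g$ be a real sum with $s$ terms and $|g|\le B$ on $\Lambda$. The matrix $\Gamma=[g(a-a'+\frac14)]$ has rank at most $s$, whatever the frequencies and coefficients of $g$. Hence

$$\|\Gamma\|_{4/3}\le s^{1/4}\|\Gamma\|_2\le s^{1/4}BN.$$

Let $\langle\cdot\rangle$ denote the average over $1\le a,a'\le N$, with $g$ evaluated at $a-a'+\frac14$ and the signs at $a-a'$. Hölder's inequality for Schatten norms and (7) give

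$$|\langle g\chi_S\rangle|\le B\Big[4^ms\Big(\frac1{Q_S}+\frac3N\Big)\Big]^{1/4}. \tag{8}$$

For $\mathbf y\in\{\pm1\}^m$, write $\mathbf y^S=\prod_{i\in S}y_i$ and $\mathbf b=(b_1,\dots,b_m)$. Summing over all $S$, including the empty set, define

$$\mu(\mathbf y)=\sum_S\langle\chi_S\rangle\,\mathbf y^S=2^m\langle1_{\mathbf b=\mathbf y}\rangle,\qquad f(\mathbf y)=\sum_S\langle g\chi_S\rangle\,\mathbf y^S=2^m\langle g1_{\mathbf b=\mathbf y}\rangle .$$

Applying (8) to the constant function 1, with $s=B=1$, gives $|\mu-1|\le2^m(4^{m+1}/n)^{1/4}$. For large $n$, every sign pattern therefore occurs, which proves (b). Moreover, $f$ is then within $\delta/2$ of $f/\mu$, which is the conditional mean of $g$ given $\mathbf b=\mathbf y$.

If $|S|\ge d$ and $s\le c_1n^d$, the right side of (8) is at most $B(4^{m+1}c_1)^{1/4}$. Choose $c_1$ so that $2^m$ times this quantity is at most $\delta/2$. Deleting from $f$ all terms with $|S|\ge d$ then leaves a polynomial $f_0$ with $|f_0-f/\mu|\le\delta$.

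Let $p(\xi)$ be the average of $f_0$ over the vectors $\mathbf y$ whose coordinates have mean $\xi$. These vectors have $h=m(1-\xi)/2$ negative coordinates. A product of $k$ distinct factors $(1-y_i)/2$ has average $\binom hk/\binom mk$ over them, a polynomial of degree $k$ in $\xi$. Thus $p$ is a polynomial of degree less than $d$. It is within $\delta$ of an average of values of $g$ on the level set $x=\xi$, which proves (c). $\square$

*Lemma 2:* Let a scheme have degree $1\le r<\infty$. There is $m\ge2r$ such that, with $\delta=1/m$, no real polynomial $p$ of degree less than $2r$ satisfies both of the following for all $\xi\in X_m$:

$$|p(\xi)|\le U(|\xi|+\delta)+\delta, \tag{9}$$

$$p(\xi)\ge L(|\xi|)-\delta\quad\text{whenever }L(|\xi|)>\delta. \tag{10}$$

*Proof of Lemma 2:* Suppose such a polynomial $p_m$ exists for every $m\ge2r$. Lagrange interpolation at $2r$ well-separated points of $X_m$ shows that the coefficients are bounded. A subsequence therefore converges uniformly on $[-1,1]$ to a polynomial $p$.

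Let $w$ be a point of continuity of both $L$ and $U$. Then $|p(\pm w)|\le U(w)$, and $p(\pm w)\ge L(w)$ if $L(w)>0$. The even part of $p$ is $P(w^2)$ with $\deg P<r$, and it satisfies (3) at $w$. Such points $w$ are dense, so one-sided continuity extends (3) to all of $[0,1]$. This contradicts the definition of $r$. $\square$

*Lemma 3:* Let $G$ be a real exponential sum with at most $s$ terms and $|G|\le B$ on $[-1,1]$. Let $J\ge(1+2B/\delta)^s$ be an integer, and let $0<h\le1/(4J)$. Then some $\tau\in\{h,2h,\dots,Jh\}$ satisfies

$$|G(u+\tau)-G(u)|\le\delta,\qquad |u|\le\tfrac12 .$$

*Proof of Lemma 3:* Restrict the translates $G(\cdot+lh)$, $0\le l\le J$, to $[-\frac34,\frac34]$. They span a real space of dimension at most $s$, and lie in its ball of radius $B$ in the supremum norm. By comparison of volumes, this ball contains at most $(1+2B/\delta)^s$ points with mutual distances greater than $\delta$. Hence two translates, with indices $l<l'$, are within $\delta$ of each other. Take $\tau=(l'-l)h$. The stated range of $u$ is covered because $lh\le\frac14$. $\square$

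*Proof of Theorem 2:* Take $m$ and $\delta$ from Lemma 2. Apply Lemma 1 with $d=2r$, $B=U(1)$ and $n=\lfloor K/2^{m+4}\rfloor$. Put

$$s=\lfloor c_1n^{2r}\rfloor,\qquad J=\lceil(1+2B/\delta)^s\rceil,\qquad Q=q_1\cdots q_m .$$

Choose $0<\kappa\le\frac14$ with $L(\cos\pi\kappa)>0$. Let $T$ be the least positive multiple of $Q$ with $JQ/T\le\kappa$ and $\pi N/T\le\delta$.

Define $F$ by (4). It has at most $K$ elements, with real weights, at odd multiples of half a wavelength. The first term of (4) is a symmetric array, and the second changes only the weights at $\pm\frac12$. Since $|F|^2=x^2+(1-x^2)\sin^2\pi u$, where $x=x(Tu)$, we have

$$\max(|x|,|\sin\pi u|)\le|F(u)|\le\min(1,|x|+|\sin\pi u|). \tag{11}$$

Suppose that a symmetric $G$ with at most $s$ elements matches $F$. Then $|G|\le B$ on $[-1,1]$. On $I=[\frac12-\kappa,\frac12]$, (11) gives $|G|\ge L(\cos\pi\kappa)>0$. After a change of sign, we may assume that $G>0$ on $I$.

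Apply Lemma 3 with $h=Q/T$. The resulting $\tau$ is at most $\kappa$, and it is an exact period of $x(Tu)$.

Put $g(t)=G(t/T)$. Fix $t\in\Lambda$, and let $\xi=x(t)$ and $u_0=t/T$. Since $|\sin\pi u_0|\le\delta$, (11) gives

$$|g(t)|\le U(|\xi|+\delta). \tag{12}$$

Suppose now that $L(|\xi|)>\delta$. Follow the points $u_l=u_0+l\tau$ until the first one lands in $I$. This happens because $|u_0|<\frac14$ and $\tau\le\kappa$. At each of these points $x(Tu_l)=\xi$, so (11) gives $|G(u_l)|\ge L(|\xi|)>\delta$. Consecutive values differ by at most $\delta$, so all have the same sign. The last is positive. Therefore

$$g(t)\ge L(|\xi|)\quad\text{whenever }L(|\xi|)>\delta. \tag{13}$$

By (12), (13) and Lemma 1(c), a polynomial of degree less than $2r$ satisfies (9) and (10). This contradicts Lemma 2. Every matching symmetric array thus has more than $c_1n^{2r}$ elements. $\square$

*Proof of Theorem 3:* Use the same $x$, and define $F$ by (5). Its elements lie in two rows one wavelength apart, of length less than $8N$. Also $|x(2Nu)|\le|F(u,v)|\le1$.

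Let a symmetric planar array $G$ match $F$. The rectangle $|u|\le\frac12$, $0\le v\le\frac12$ is visible. On its upper edge $|F|=1$, so we may assume that $G>0$ there.

Put $g(t)=G(t/(2N),0)$. This is a real exponential sum with no more terms than $G$. For $t\in\Lambda$ and $\xi=x(t)$, (12) is immediate. If $L(|\xi|)>0$, then $G$ cannot vanish on the vertical segment from $(t/(2N),0)$ to the upper edge, which gives (13). Lemmas 1 and 2 now show that $G$ has more than $c_1n^{2r}$ elements. The upper bound is Theorem 1. $\square$

*Proof of Theorem 4:* The upper bound follows as in Theorem 1. For the lower bound, let

$$\rho(w)=\sqrt{\eta^2+(1-\eta^2)w^2}.$$

Since $\rho^2$ is an affine function of $w^2$, the scheme $(L\circ\rho,U\circ\rho)$ has degree $r_\eta$. Choose $x$ for this scheme as in the proof of Theorem 2, and define $F$ by (6). Then $F$ has at most $K$ elements, its aperture is less than $4N$, and $|F(u)|=\rho(|x(Nu)|)$.

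A matching symmetric $G$ has no zero on $[-1,1]$, so we may take it positive. Then $g(t)=G(t/N)$ satisfies (12) and (13) for the composed scheme. Lemmas 1 and 2 complete the proof. $\square$

*Proof of Corollary 1:* Let $L=1-\alpha$ on $[1-\alpha,1]$ and $L=0$ elsewhere. Let $U=\gamma$ on $[0,\gamma]$ and $U=1$ elsewhere. An array that matches $F$ meets every two-level mask met by $F$. Conversely, matching $F$ is the same as meeting the mask with sets $\{|F|\ge1-\alpha\}$ and $\{|F|\le\gamma\}$. It remains to find the degree.

The polynomial $P(y)=2y-y^2$ maps $[0,1]$ into itself. It satisfies (3), because $2\gamma^2\le\gamma$ and $(2\alpha)^2\le\alpha$.

If $P$ has degree at most 1, with $|P(0)|\le\gamma$ and $|P(1)|\le1$, then

$$|P((1-\alpha)^2)|\le1-\alpha(2-\alpha)(1-\gamma)<1-\alpha .$$

Thus $r=2$. When the value of $L$ is lowered to $(1-\alpha)^2$, the polynomial $P(y)=y$ satisfies (3) and no constant does. In that case $r=1$. $\square$

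*Proof of Corollary 2:* Here $L(w)=\max(w-\epsilon,0)$ and $U(w)=w+\epsilon$. A best approximation to $|w|$ may be taken even, so the degree of the scheme is at most $r$ when $E_{2r}\le\epsilon$. We must exclude a smaller degree when $\epsilon<E:=E_{2r-2}$.

Let $P_*$, of degree less than $r$, minimize the maximum on $[0,1]$ of the modulus of $e(w)=P_*(w^2)-w$. By Chebyshev's theorem, $e$ takes the values $\pm E$ alternately at points $w_0<\dots<w_r$. The derivative $e'$ has at most $r$ monomials, so it has at most $r-1$ positive zeros by Descartes' rule. Hence $w_0=0$, $w_r=1$, and these zeros are $w_1,\dots,w_{r-1}$. Since $e'(0)=-1$, it follows that $e(w_k)=(-1)^kE$.

We claim that $w_1\ge2E$. For $r=1$ this is clear, since $E=\frac12$ and $w_1=1$. For $r\ge2$, the polynomial $P_*'$ interpolates $1/(2\sqrt y)$ at $w_1^2,\dots,w_{r-1}^2$. The divided differences of this function of order $k$ have sign $(-1)^k$. Every term of Newton's formula for $P_*'$ is therefore nonnegative on $[0,w_1^2]$. It follows that $w_1-E=P_*(w_1^2)\ge P_*(0)=E$.

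Suppose that $P$ has degree less than $r$ and satisfies (3). Then $P(w^2)$ has no zero on $(\epsilon,1]$, and we may take it positive there. We obtain $P(0)\le\epsilon$, and $|P(w_k^2)-w_k|\le\epsilon$ for $k\ge1$. Thus $(-1)^k(P_*-P)(w_k^2)>0$ for $k=0,\dots,r$. This is impossible for a polynomial of degree less than $r$. The asymptotic statement follows from Bernstein's theorem. $\square$

*Proof of Corollary 3:* We may take $P$ positive on $[\eta^2,1]$. If $\deg P\le1$, the function $\phi(w)=P(w^2)/w$ satisfies

$$\frac{\phi(\eta)+\phi(1)}2=\frac{1+\eta}{2\sqrt\eta}\,\phi(\sqrt\eta).$$

The stated condition is therefore necessary. A suitable multiple of $P(y)=y+\eta$ shows that it is sufficient.

If $E_{2r}\le(1-1/\lambda)\eta$, the best approximation satisfies (3) on $[\eta,1]$. Hence $r_\eta=O(1/\eta)$.

For the reverse bound, assume $2\lambda^2\eta\le\frac12$, and let $P$ have degree $r=r_\eta$. The even polynomial $p(\xi)=P(\rho(|\xi|)^2)$ satisfies

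$$|\xi|/\lambda\le p(\xi)\le\lambda(\eta+|\xi|),\qquad |\xi|\le1 .$$

Let $h(\xi)=(p(\xi)-p(0))/\xi$ and $H=\max_{[-1,1]}|h|$. The polynomial $h$ is odd, and $|h|\le2\lambda$ for $\eta\le|\xi|\le1$. Bernstein's inequality gives $|h(\xi)|\le3rH|\xi|$ for $|\xi|\le\frac12$. Thus either $r\ge1/(3\eta)$ or $H\le2\lambda$. In the second case, $h(2\lambda^2\eta)\ge1/(2\lambda)$ gives $r\ge1/(24\lambda^4\eta)$. $\square$

## REFERENCES

[1] R. M. Leahy and B. D. Jeffs, "On the design of maximally sparse beamforming arrays," *IEEE Trans. Antennas Propagat.*, vol. 39, pp. 1178–1187, 1991.

[2] O. Herrmann and W. Schuessler, "Design of nonrecursive digital filters with minimum phase," *Electron. Lett.*, vol. 6, pp. 329–330, 1970.

[3] "Minimum phase linear antenna array design," arXiv:2212.10779, 2022.

[4] R. Rajamäki and V. Koivunen, "Sparse symmetric linear arrays with low redundancy and a contiguous sum co-array," arXiv:2010.08977, 2020.

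[5] M. Krause and P. Pudlák, "On the computational power of depth-2 circuits with threshold and modulo gates," *Theoret. Comput. Sci.*, vol. 174, pp. 137–156, 1997.

[6] A. A. Sherstov, "The pattern matrix method," *SIAM J. Comput.*, vol. 40, pp. 1969–2000, 2011.

[7] Y. Shi and Y. Zhu, "Quantum communication complexity of block-composed functions," *Quantum Inf. Comput.*, vol. 9, pp. 444–460, 2009.

[8] M. Minsky and S. Papert, *Perceptrons*. Cambridge, MA: MIT Press, 1969.

[9] A. P. Goucha and J. Gouveia, "The phaseless rank of a matrix," *SIAM J. Appl. Algebra Geom.*, vol. 5, pp. 526–551, 2021.

[10] P. P. Vaidyanathan and P. Pal, "Sparse sensing with co-prime samplers and arrays," *IEEE Trans. Signal Processing*, vol. 59, pp. 573–586, 2011.

[11] S. Bernstein, "Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés," *Acta Math.*, vol. 37, pp. 1–57, 1914.

[12] R. S. Varga and A. J. Carpenter, "On the Bernstein conjecture in approximation theory," *Constr. Approx.*, vol. 1, pp. 333–348, 1985.
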